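# Robust Kernel Regression Beyond the Outliers: The Greedy Path from the Mean to the Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel Greedy Algorithm for Robust Denoising (KGARD) fits a kernel ridge regression, discards the sample with the largest residual, and repeats. Its existing theory ends when the last outlier has been found. We ask what the algorithm computes afterwards. For unimodal noise, which may be skewed and heavy-tailed, we prove that the iterates follow a deterministic curve from the conditional mean to the conditional mode. Along the way, they nearly attain the global optimum of the underlying $\ell_0$ task. For the Gaussian kernel on a grid of $N$ points with Gaussian noise, this holds until about $N^{4/5}$ samples remain. While any fixed fraction remains, the number of discarded samples exceeds the optimum by at most a power of $\log N$. The analysis also yields a stopping rule without a threshold. Finally, in the location model, the last surviving sample converges to the mode at exactly the minimax rate.

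## 1 Introduction

A common way to make least squares robust is to fit the data, discard the worst-fitting sample, and fit again. For a single location parameter, this rule underlies classical tests for multiple outliers [3]. Papageorgiou, Bouboulis and Theodoridis [1] developed it for non-linear regression in a Reproducing Kernel Hilbert Space (RKHS). They model the outliers as a sparse vector and pose an $\ell_0$ minimization task. Their algorithm, KGARD, is a variant of Orthogonal Matching Pursuit (OMP).

The analysis in [1] assumes that there is no inlier noise, and gives a condition under which the outliers are selected first. A remark adds that healthy samples are selected next if the termination threshold is too small. With inlier noise, however, and especially with the stable noise used in the experiments of [1], no clear line separates the two kinds of samples. This raises a question:

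*What does KGARD estimate once it starts discarding healthy samples, and where does it go if it is never stopped?*

One might expect it to drift. No decision is ever revised, and each deletion pushes the fit away from the deleted sample, which invites further deletions on the same side. For unimodal noise we prove the following instead.

a) With residual threshold $t$, the algorithm estimates the *skipped mean* of the response at level $t$. This quantity moves from the mean to the mode as $t$ decreases.

b) The iterates are nearly optimal for the $\ell_0$ task, with a small *additive* error, even after most of the data have been discarded.

c) The last survivors lie close to the conditional mode, and the path itself shows when to stop.

To our knowledge, none of these properties was known for this deletion rule, even in linear regression.

Section 2 introduces the skipped mean. Section 3 formulates the task and reviews earlier work, and Section 4 describes the algorithm and the stopping rule. The results are stated in Section 5 and applied to the Gaussian kernel in Section 6. Section 7 concludes, and the appendices contain the proofs.

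**Notation**: Bold letters denote vectors and matrices, and $\mathbf 1$ is the vector of ones. The distance $\operatorname{dist}$ is taken in the $\ell_\infty$-norm. For a level $t>0$ we always write $\tau=\min\{t,1\}$ and $\psi_t(r)=\max\{t^2-r^2,0\}$. The letters $c,C$ denote positive constants that depend only on the constants in the noise assumption and may change from line to line. The notation $\tilde O$ hides powers of $\log N$.

## 2 Preliminaries

Let $\mathcal H$ be the RKHS of a kernel $\kappa$, and let $\boldsymbol K$ be the Gram matrix of the inputs $\boldsymbol x_1,\dots,\boldsymbol x_N$, where $N\ge3$. Our main example is the Gaussian kernel $\kappa(\boldsymbol x,\boldsymbol x')=\exp(-\|\boldsymbol x-\boldsymbol x'\|^2/\sigma^2)$.

A density $p$ is *unimodal* if it is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$. Fix $\beta,\xi,c_0,C_0>0$. We call $p$ *regular* if it is unimodal, absolutely continuous, and satisfies
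$$
p(0)-p(v)\ge c_0|v|^\beta\quad(|v|\le1),\qquad |p'(v)|\le C_0\min\{|v|^{\beta-1},|v|^{-2-\xi}\}\quad\text{a.e.}\tag{1}
$$
Then $c_0\le p(0)\le C$, $\ p(0)-p(v)\le C|v|^\beta$ and $p(v)\le C|v|^{-1-\xi}$. Gaussian, Student, symmetric stable and Gumbel densities are regular with $\beta=2$. The Laplace density is regular with $\beta=1$.

Define
$$
P(\mu,t)=\int_{\mu-t}^{\mu+t}p(v)\,dv,\qquad h(\mu,t)=\int_{\mu-t}^{\mu+t}(v-\mu)\,p(v)\,dv .
$$

**Lemma 1.** *Let $p$ be regular. For every $t>0$, the function $h(\cdot,t)$ has exactly one zero $m(t)$ in $[-t,t]$. It is non-negative to the left of $m(t)$ and non-positive to the right. The function $m$ is $C^1$, and $m(t)=o(t)$ as $t\to\infty$. There are constants $0<\delta_0\le c_1$ such that*
$$
|m'(t)|\le1-4c_1,\qquad |m(t)|\le(1-4c_1)\,t,\tag{2}
$$
*and such that, at $\mu=m(t)+e$ with $|e|\le2\delta_0t$,*
$$
c\,\tau^{\beta+1}\le-\partial_\mu h\le C\tau^{\beta+1},\qquad \big|\partial_\mu\big(tP+m'(t)\,h\big)\big|\le C\tau^{\beta+1}|e|/t.\tag{3}
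$$

We call $m(t)$ the *skipped mean*. It is the mean of $p$ conditioned on the window $[m(t)-t,\,m(t)+t]$. It tends to the mode as $t\to0$, and to the mean, if there is one, as $t\to\infty$.

The skipped mean maximizes $p*\psi_t$, whose unimodality also follows from Ibragimov's theorem [4]. What we need in addition is (2), which says that *the windows are strictly nested*. An ideal procedure would therefore never need to take a sample back.

## 3 Problem Formulation and Related Works

### 3.1 Robust Ridge Regression as a Deletion Task

The observations are
$$
y_i=f_i+v_i,\qquad v_i=u_i+\eta_i,\qquad i=1,\dots,N,
$$
where $f_i=f(\boldsymbol x_i)$ and $\eta_i$ is the inlier noise. The outlier vector $\boldsymbol u$ has at most $s$ non-zero entries. Their positions and values are arbitrary and may depend on $\boldsymbol\eta$.

Let $V\subseteq\mathbb R^N$ be a subspace. Let $R$ be a positive semi-definite quadratic form on $V$, with bilinear form $R(\cdot,\cdot)$. For a set $\mathcal S$ of discarded samples, put
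$$
J(\mathcal S)=\min_{\boldsymbol g\in V}\Big\{\sum_{i\notin\mathcal S}(y_i-g_i)^2+R(\boldsymbol g)\Big\},\qquad \mathrm{OPT}(\varepsilon)=\min\{|\mathcal S|:\ J(\mathcal S)\le\varepsilon\}.\tag{4}
$$

Both $\ell_0$ tasks of [1] have this form, because an unpenalized outlier variable absorbs the residual of its sample. There, $V$ is the column space of $[\boldsymbol K\ \mathbf 1]$, and $R(\boldsymbol g)$ is the minimum of
$$
\lambda(\|\boldsymbol\alpha\|_2^2+\alpha_0^2)\qquad\text{or}\qquad\lambda\,\boldsymbol\alpha^T\boldsymbol K\boldsymbol\alpha\tag{5}
$$
over all representations $\boldsymbol g=\boldsymbol K\boldsymbol\alpha+\alpha_0\mathbf 1$. The choice $R=0$ gives linear regression. If also $V=\mathbb R\mathbf 1$, we obtain the location model.

### 3.2 Related Works

**Greedy outlier identification.** The theorem of [1] requires noiseless inliers, and its condition forces the largest singular value of $[\boldsymbol K\ \mathbf 1]$ to be below $\sqrt\lambda$. The linear version, GARD [2], allows inlier noise, provided that every outlier exceeds a multiple of the norm of the whole inlier noise vector. Neither result describes the iterates after the outliers are gone.

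**General sparse approximation.** The guarantees for OMP [5, 6] and for hard thresholding [7] lose a multiplicative factor in sparsity, which grows with a restricted condition number. Under a small-set expansion hypothesis, such a loss is unavoidable in the worst case [8]. These bounds say nothing once the optimum discards most of the samples.

**Trimmed and skipped least squares.** Task (4) is a penalized form of Least Trimmed Squares [9]. It is NP-hard in general, and recent exact solvers use branch and bound [10]. The closest dynamic results concern iterated Huber-skip estimators and the Forward Search [11, 12, 13]. These are asymptotic analyses for linear regression in fixed dimension. They assume a consistent initial estimator, and the procedures can readmit samples. For symmetric noise, the curvature $-\partial_\mu h$ in (3) already appears there. KGARD starts from the non-robust fit and never readmits a sample.

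**Mode estimation.** The minimax rate $N^{-1/(2\beta+1)}$ for the mode is due to Donoho and Liu [14] for $\beta=2$, and to Arias-Castro, Qiao and Zheng [15] in general. The latter attain it adaptively for compactly supported densities, which need not be unimodal. Their multiscale histogram has two design constants that must be sufficiently large. Estimators based on shrinking intervals go back to [16].

In regression, maximizing $\sum_i\psi_t(y_i-g_i)$ is Lee's quadratic mode regression [17]. The theory of such criteria, e.g. [18], concerns global maximizers of non-convex functions. The computational difficulty is discussed in [19], where it is avoided by quantile regression. Our contribution is not a new rate for the mode. It is the description of what greedy deletion computes.

## 4 KGARD without a Termination Parameter

### 4.1 The Scheme

Steps 1 and 2 below are KGARD with its termination test removed. Step 3 is the stopping rule that we propose.

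> **Algorithm 1.**
>
> 1. Set $\mathcal S_0=\emptyset$ and $t_{-1}=\infty$.
> 2. For $k=0,1,\dots$:
>    - Let $\hat{\boldsymbol f}_{(k)}$ be the minimizer in $J(\mathcal S_k)$.
>    - Set $r_{(k),i}=y_i-\hat f_{(k),i}$ for $i\notin\mathcal S_k$, and $r_{(k),i}=0$ otherwise.
>    - Set $t_k=\min\{t_{k-1},\|\boldsymbol r_{(k)}\|_\infty\}$. If $t_k=0$, leave the loop.
>    - Form $\mathcal S_{k+1}$ by adding to $\mathcal S_k$ an index $j$ that maximizes $|r_{(k),j}|$.
> 3. Let $\hat k$ be the largest $k$ such that, for every $i$, the intervals $[\hat f_{(l),i}-t_l,\ \hat f_{(l),i}+t_l]$ with $l\le k$ have a common point. Output $\hat{\boldsymbol f}_{(\hat k)}$.

Ties are broken by any fixed rule. We call $t_k$ the *level* of iteration $k$, and the samples outside $\mathcal S_k$ the *survivors*. The test $\|\boldsymbol r_{(k)}\|_\infty\le t$, used in [1] for images, stops at the iteration with $t_k\le t<t_{k-1}$.

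**Remark 1.** The fit is unique at every iteration. This is clear for $k=0$. Suppose that it holds at step $k$, and let $\boldsymbol w\in V$ vanish outside $\mathcal S_{k+1}$ with $R(\boldsymbol w)=0$. The normal equations at step $k$ give $r_{(k),j}w_j=0$. Hence $w_j=0$, and therefore $\boldsymbol w=\boldsymbol0$.

**Remark 2.** Step 3 costs $O(N)$ operations per iteration and can be checked inside the loop. It borrows the idea of intersecting confidence intervals [20]. Here the algorithm supplies the widths itself, so no constant has to be calibrated.

### 4.2 Swamped Samples

A discarded sample is *swamped* at level $t$ if it lies within distance $t$ of the current fit. Swamped samples are the main obstacle to the analysis. They depend on the whole history, and they can prevent the iterate from being even a stationary point of the penalized version of Lee's criterion.

The proof turns them to advantage. If the iterate is far from optimal, the normal equations force many samples to be swamped. Because the windows are nested, these samples lie near the edge of the current window. Lowering the level then removes their cost quickly, so the optimality gap contracts.

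## 5 Theoretical Analysis - The Greedy Path

We make three assumptions.

**(A1) Noise.** The $\eta_i$ are independent, with regular densities $p_i$. Let $\boldsymbol m(t)$ be the vector of their skipped means. Note that $f$ is the conditional mode of an uncontaminated response.

**(A2) Leverage.** There are a subspace $W\subseteq\mathbb R^N$ containing $\mathbf 1$ and a number $D\ge1$ such that
$$
\|\boldsymbol w\|_\infty^2\le\frac DN\|\boldsymbol w\|_2^2\quad(\boldsymbol w\in W),\qquad \operatorname{dist}(\boldsymbol g,W)\le N^{-2}\sqrt{R(\boldsymbol g)}\quad(\boldsymbol g\in V).
$$

**(A3) Signal.** We have $\boldsymbol f\in V$ and $R(\boldsymbol f)\le B$. There is a continuous curve $\boldsymbol d_t\in V$, $t>0$, with $R(\boldsymbol d_t)\le B$ and $\|\boldsymbol d_t-\boldsymbol m'(t)\|_\infty\le\zeta$.

In linear regression with an intercept, (A2) holds with $W=V$ and with $D/N$ equal to the largest leverage. The second part of (A3) holds with $\zeta=0$ in two basic cases:

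- If every $p_i$ is symmetric, take $\boldsymbol d_t=\boldsymbol0$.
- If the noise is i.i.d., $\mathbf 1\in V$ and $R(\mathbf 1)\le B$, take $\boldsymbol d_t=m'(t)\mathbf 1$.

For a constant $A$, define
$$
\nu(t)=\sqrt{N\tau D\log N}+s+\zeta N\tau^{\beta+1},
$$
$$
\omega(t)=A\left[\frac{D\,\nu(t)}{N\tau^{\beta+1}}+\sqrt{\frac{DB}{N\tau^{\beta+3}}}\,\right],\qquad \Lambda(t)=\frac{N\tau^{\beta+1}\omega(t)^2}{D}.
$$
The function $\omega$ decreases from $\infty$ on $(0,1]$ and is constant on $[1,\infty)$.

**Theorem 1.** *There are constants $A,\delta>0$, depending only on $\beta,\xi,c_0,C_0$, with the following property. Assume (A1)–(A3) and $\omega(1)\le\delta$, and define $t_*\in(0,1]$ by $\omega(t_*)=\delta$. With probability at least $1-1/N$, the following hold for every iteration $k$ and every finite $t\in[t_k,t_{k-1}]$ with $t\ge t_*$.*

*(a) The fit follows the skipped mean:*
$$
\|\hat{\boldsymbol f}_{(k)}-\boldsymbol f-\boldsymbol m(t)\|_\infty\le2\,t\,\omega(t).
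$$

*(b) The discarded set is nearly globally optimal. For every $\mathcal S\subseteq\{1,\dots,N\}$,*
$$
J(\mathcal S_k)+t^2k\le J(\mathcal S)+t^2|\mathcal S|+t^2\Lambda(t).
$$

*(c) Every sample with $|v_i|\le c_1t$ survives, and no sample with $|v_i|>2t$ survives. Moreover, $cN\tau\le N-k\le CN\tau$.*

The next two corollaries hold on the event of Theorem 1.

**Corollary 1.** *Suppose that the first iteration with $J(\mathcal S_k)\le\varepsilon$ satisfies $k\ge1$ and $t_{k-1}\ge t_*$. Then*
$$
k<\mathrm{OPT}(\varepsilon)+1+\Lambda(t_{k-1}).
$$

**Corollary 2.** *Once at most $cNt_*$ samples remain, all of them satisfy $|y_i-f_i|\le2t_*$. If $t_*\le c$, the output of Algorithm 1 satisfies $\|\hat{\boldsymbol f}_{(\hat k)}-\boldsymbol f\|_\infty\le Ct_*$.*

When $AD\zeta\le\delta/2$, the definition of $t_*$ gives
$$
t_*\le C\left[\Big(\frac{D^3\log N}{N}\Big)^{\frac1{2\beta+1}}+\Big(\frac{Ds}{N}\Big)^{\frac1{\beta+1}}+\Big(\frac{DB}{N}\Big)^{\frac1{\beta+3}}\right].\tag{6}
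$$
The algorithm is not given $\beta$, $s$ or the scale of the noise.

In the location model, the path can be followed to its very end, without logarithmic factors. The algorithm then repeatedly removes the observation farthest from the mean of those that remain.

**Theorem 2.** *Consider the location model with $f=0$, and let the $\eta_i$ be i.i.d. with a unimodal density $p$. Let $\hat y$ be the last surviving value.*

*(a) If $p$ is not constant on any open interval with endpoint $0$, and $s=o(N)$, then $\hat y\to0$ in probability.*

*(b) Suppose that $c_0|v|^\beta\le p(0)-p(v)\le C_0|v|^\beta$ for $|v|\le1$. If $0<b\le1$ and $s\le cNb^{\beta+1}$, then*
$$
\Pr(|\hat y|>b)\le C\exp(-cNb^{2\beta+1}).
$$

*(c) Suppose in addition that $p$ is symmetric and $s=0$. If $CN^{-1/(2\beta+1)}\le b\le c$, then*
$$
\Pr(|\hat y|>b)\ge\tfrac14\exp(-CNb^{2\beta+1}).
$$

In particular, the last survivor of $N$ standard Gaussian samples is of exact order $N^{-1/5}$.

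**Remark 3.** Uniformly over regular densities (with suitable constants in (1)), no estimator improves on the order $N^{-1/(2\beta+1)}+(s/N)^{1/(\beta+1)}$, even for constant $f$. See the end of Appendix C. Thus the first two terms of (6) are optimal up to powers of $D$ and $\log N$.

## 6 Application to the Gaussian Kernel

The experiments in [1] use the Gaussian kernel on regular grids.

**Proposition 1.** *Fix $\sigma$ and $M$. Let the inputs form a regular grid in $[0,1]^M$ with $N^{1/M}$ points per side, and let $\lambda\ge N^{-2}$. For both penalties in (5) and all large $N$, assumption (A2) holds with $D=4(8M\lceil\log N\rceil^2)^M$.*

Now fix $\lambda$ and suppose that $R(\boldsymbol f)=O(1)$. For the second penalty, this holds for every fixed $f\in\mathcal H$. Let the noise be i.i.d. and regular with $\beta=2$, and let $s=0$. Then $B=O(1)$, $\zeta=0$ and $t_*=\tilde O(N^{-1/5})$.

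Write $n=N-k$ for the number of survivors. By Theorem 1(c), every iteration with $n>CNt_*$ has $t_k>t_*$, and $\min\{t_k,1\}$ is of order $n/N$. Hence
$$
\|\hat{\boldsymbol f}_{(k)}-\boldsymbol f-m(t_k)\mathbf 1\|_\infty=\tilde O\Big(\max\{1,t_k\}\,\frac{N}{n^{3/2}}\Big),\qquad \Lambda(t_k)=O\Big(\frac{N^2}{n^2}\log^{4M+1}N\Big).
$$

There are three consequences.

- Even after discarding 99% of the data, KGARD is within $O(\log^{4M+1}N)$ deletions of the optimum of its $\ell_0$ task.
- For symmetric noise, including symmetric stable noise, $m\equiv0$. Every fixed threshold therefore gives the uniform error $\tilde O(N^{-1/2})$.
- Algorithm 1 estimates the conditional mode with uniform error $\tilde O(N^{-1/5})$. By (6), this remains true with $N^{2/5}$ arbitrary outliers.

**Remark 4.** The noise may be both skewed and heteroscedastic. Suppose that $m_i'(t)=\varphi_t(\boldsymbol x_i)$, where $\varphi_t(\boldsymbol x)$ is jointly continuous, is supported in a fixed ball of $\mathbb R^M$, and has each $\boldsymbol x$-derivative bounded uniformly in $t$. Cut off the Fourier transform of $\varphi_t$ at radius $\Omega=(\log N)^{1/4}$, and let $\boldsymbol d_t$ be the samples of the result.

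The uniform error of this approximation is $O(\Omega^{-r})$ for every $r$, so $D\zeta\to0$. Its squared RKHS norm is $O(e^{\sigma^2\Omega^2/4})=N^{o(1)}$. With the second penalty, $\beta=2$ and $s=0$, Algorithm 1 therefore has error at most $N^{-1/5+o(1)}$.

## 7 Conclusions

Under unimodal noise, KGARD remains meaningful long after the outliers are gone. It follows the skipped means towards the conditional mode, and a single run nearly solves the $\ell_0$ task at all sparsity levels up to $N-O(Nt_*)$. Its termination threshold acts as the bandwidth of a modal regression.

The powers of $D$ are probably not optimal. We have not optimized the constants or run experiments, so we make no claim for small image patches. Beyond iteration $\hat k$, we control the surviving samples but, outside the location model, not the fit through them.

## Appendix A. Proof of Lemma 1

Write $a=\mu-t$ and $b=\mu+t$. Then
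$$
\partial_\mu h=t\big(p(a)+p(b)\big)-P,\qquad \partial_th=t\,\partial_\mu P=t\big(p(b)-p(a)\big).
$$
Also, $h=\int_0^tr\,[p(\mu+r)-p(\mu-r)]\,dr$. Thus $h\le0$ for $\mu\ge t$ and $h\ge0$ for $\mu\le-t$, strictly at $\mu=\pm t$. So there is a zero in $(-t,t)$. We claim that every such zero satisfies
$$
c\,\tau^{\beta+1}\le P-2tp(a)\le C\tau^{\beta+1},\qquad c\,\tau^{\beta+1}\le P-2tp(b)\le C\tau^{\beta+1}.\tag{7}
$$
The upper bounds follow from $P\le\min\{1,2tp(0)\}$ and (1).

For the lower bounds, we may assume by reflection that $p(a)\ge p(b)$, and then it suffices to treat $a$. Choose $z\in[0,b]$ with $p(z)=p(a)$. Then $p\ge p(a)$ on $[a,z]$ and $p\le p(a)$ on $[z,b]$.

We must have $z>\mu$. Otherwise $p\ge p(\mu)$ on $[a,\mu]$ and $p\le p(\mu)$ on $[\mu,b]$. Since $p$ is not constant on $[a,b]$, this would give $h<0$.

Because $h=0$,
$$
I:=\int_a^b|p(v)-p(a)|\,|z-v|\,dv=\int_a^b\big(p(v)-p(a)\big)(z-v)\,dv=(z-\mu)\big(P-2tp(a)\big).
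$$
Hence $P-2tp(a)\ge I/t$.

The window contains $[0,\tau]$ or $[-\tau,0]$. Within that interval, $p\ge p(0)-C(\theta\tau)^\beta$ where $|v|\le\theta\tau$, and $p\le p(0)-c_0(\tau/2)^\beta$ where $|v|\ge\tau/2$. For a small constant $\theta$, it follows that $|p-p(a)|\ge c\tau^\beta$ throughout one of these two subintervals. So $I\ge c\tau^{\beta+2}$, which proves (7) on any bounded range of $t$.

For $t\ge1$ we have $P\ge c$, and
$$
|\mu|\,P\le\int_{-2t}^{2t}|v|\,p(v)\,dv=o(t)
$$
uniformly over regular densities. Thus $\mu=o(t)$, and $P-2tp(a)\ge1-Ct^{-\xi}$ for large $t$. This completes the proof of (7).

By (7), $\gamma:=-\partial_\mu h$ is positive and of order $\tau^{\beta+1}$ at every zero in $[-t,t]$. The zero is therefore unique. By the implicit function theorem it is $C^1$ in $t$, with $m'=t(p(b)-p(a))/\gamma$. Hence
$$
1+m'=\frac{P-2tp(a)}\gamma,\qquad1-m'=\frac{P-2tp(b)}\gamma .
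$$
Together with (7) and $m(0+)=0$, this gives (2).

For $|e|\le2c_1t$, the endpoints satisfy $2c_1t\le|a|,|b|\le2t$. By (1), both
$$
\partial_\mu^2h=t\big(p'(a)+p'(b)\big)-\big(p(b)-p(a)\big)\qquad\text{and}\qquad t\,\partial_\mu^2P=t\big(p'(b)-p'(a)\big)
$$
are then bounded a.e. by $C\tau^{\beta+1}/t$ in absolute value. At $e=0$ we have $-\partial_\mu h=\gamma$ and $\partial_\mu(tP+m'h)=0$. Integration gives (3) for small $\delta_0$. ∎

## Appendix B. Proof of Theorem 1 and its Corollaries

Here $c$ and $C$ do not depend on $A$ or $\delta$. We take $A$ sufficiently large and $\delta\le\delta_0$ sufficiently small. All levels satisfy $t\ge t_*$.

**Step 0: Normalization.** Put
$$
\boldsymbol\mu_t=\int_0^t\boldsymbol d_{t'}\,dt',\qquad \boldsymbol f_t=\boldsymbol f+\boldsymbol\mu_t,\qquad \rho=t\,\omega(t),\qquad \bar E=\frac{N\tau^{\beta+1}\rho^2}{2D},
$$
and let $U(\boldsymbol g)=\tau^{\beta+1}\|\boldsymbol g\|_2^2+R(\boldsymbol g)$ for $\boldsymbol g\in V$.

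The inequality $\omega\le\delta$ implies
$$
\zeta\le\omega,\qquad \nu\le N\tau/A,\qquad D\log N\le N\tau,\qquad B\le N,\qquad N\ge A^2 .
$$
By (A3) and (2), we have $\|\boldsymbol d_t\|_\infty\le1-3c_1$, $\ \|\boldsymbol\mu_t-\boldsymbol m(t)\|_\infty\le\zeta t$ and $R(\boldsymbol\mu_t)\le Bt^2$. The two terms of $\omega$ give
$$
t\nu\rho\le\frac{2\bar E}A,\qquad R(\boldsymbol f_t)\le\frac{4Bt^2}{\tau^2}\le\frac{8\bar E}{A^2}.\tag{8}
$$
Approximating $\boldsymbol g\in V$ by an element of $W$, we get $\|\boldsymbol g\|_\infty\le\sqrt{D/N}\,\big(\|\boldsymbol g\|_2+\sqrt{R(\boldsymbol g)}\big)$ from (A2). Hence
$$
\|\boldsymbol g\|_\infty\le\rho\sqrt{U(\boldsymbol g)/\bar E}.\tag{9}
$$

**Step 1: The random event.** We show that, with probability at least $1-1/N$,
$$
\Big|\#\{i:\ w_i>0,\ a_i\le v_i\le b_i\}-\sum_{i:\,w_i>0}\int_{a_i}^{b_i}p_i\Big|\le C\nu(t)\tag{10}
$$
for all $t\ge t_*$ and all $\boldsymbol a,\boldsymbol b,\boldsymbol w\in W$ with $0\le b_i-a_i\le4t$.

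The orthogonal projector onto $W$ has diagonal entries at most $D/N$, so $\dim W\le D$. For each $i$, cut the line into $N$ cells of $p_i$-probability $1/N$. Call the *pattern* of $(\boldsymbol a,\boldsymbol b,\boldsymbol w)$ the list of cells containing the $a_i$ and $b_i$, together with the set $\{i:w_i>0\}$. By the Sauer–Shelah bound, $n$ strict affine inequalities on $W$ have at most $(n+1)^D$ combinations of truth values. So there are at most $N^{6D}$ patterns.

Fix a pattern, and consider the count in (10) with $\eta_i$ in place of $v_i$. It lies between two fixed sums of independent indicators, whose means differ by at most $2$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$, each of these sums is within $C(\sqrt{\bar ZD\log N}+D\log N)$ of its mean $\bar Z$. For intervals of length at most $4t$ we have $\bar Z\le CN\tau$. Replacing $\eta_i$ by $v_i$ changes a count by at most $s$. This proves (10). The rest of the proof is deterministic.

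Write $P_i(\mu)$ and $h_i(\mu)$ for the functions of Section 2 at level $t$. Let $\Psi_i(\mu)=\int\psi_t(v-\mu)p_i(v)\,dv$, so that $\Psi_i'=2h_i$. If $\operatorname{dist}(\boldsymbol\mu,W)\le t/N$, then
$$
\Big|\sum_i\big[\psi_t(v_i-\mu_i)-\Psi_i(\mu_i)\big]\Big|\le Ct^2\nu.\tag{11}
$$
Suppose also that $\|\boldsymbol\mu-\boldsymbol m(t)\|_\infty\le2\delta_0t$, $\ \|\boldsymbol w\|_\infty\le1$ and $\operatorname{dist}(\boldsymbol w,W)\le1/N$. With $\mathcal I=\{i:|v_i-\mu_i|\le t\}$, we then have
$$
\Big||\mathcal I|-\sum_iP_i(\mu_i)\Big|\le C\nu,\qquad\Big|\sum_{i\in\mathcal I}w_i(v_i-\mu_i)-\sum_iw_ih_i(\mu_i)\Big|\le Ct\nu.\tag{12}
$$

For $\boldsymbol\mu,\boldsymbol w\in W$ with $\|\boldsymbol w\|_\infty\le2$, these bounds follow by integrating (10). We use $\mathbf 1\in W$ and the identities
$$
\psi_t(r)=\int_0^t2\theta\,1_{\{|r|\le\theta\}}\,d\theta,\qquad w=\int_0^2\big(1_{\{w>\theta\}}-1_{\{-w>\theta\}}\big)\,d\theta,
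$$
$$
r\,1_{\{|r|\le t\}}=\int_0^t\big(1_{\{\theta\le r\le t\}}-1_{\{-t\le r\le-\theta\}}\big)\,d\theta .
$$

In general, replace $\boldsymbol\mu,\boldsymbol w$ by nearest points $\boldsymbol\mu',\boldsymbol w'$ of $W$. In (11) this costs $O(t^2)$, since $\psi_t$ is $2t$-Lipschitz. In (12), the indicator is unchanged and each summand changes by $O(t/N)$, unless $v_i$ is within $t/N$ of $\mu_i'\pm t$. On these edge intervals $|v|\ge c_1t$, and $p_i(v)\le1/|v|$ by unimodality. Their probabilities therefore sum to at most $C$, and by (10) they contain at most $C\nu$ samples. This proves (11) and (12).

**Step 2: Estimates at a fixed level.** For $\boldsymbol g\in V$, let $r_i(\boldsymbol g)=y_i-f_{t,i}-g_i$ and $\mathcal I(\boldsymbol g)=\{i:|r_i(\boldsymbol g)|\le t\}$. Define
$$
\Phi(\boldsymbol g)=\sum_i\psi_t(r_i(\boldsymbol g))-R(\boldsymbol f_t+\boldsymbol g),\qquad H(\boldsymbol g)=\sum_{i\in\mathcal I(\boldsymbol g)}\big(t+d_{t,i}\,r_i(\boldsymbol g)\big),
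$$
$$
G_\theta(\boldsymbol g)=\sum_{i\in\mathcal I(\theta\boldsymbol g)}r_i(\theta\boldsymbol g)\,g_i-R(\boldsymbol f_t+\theta\boldsymbol g,\boldsymbol g),\qquad0\le\theta\le1 .
$$
Then $\Phi(\boldsymbol g)-\Phi(\boldsymbol0)=2\int_0^1G_\theta(\boldsymbol g)\,d\theta$.

Call $\boldsymbol g$ *local* if $\|\boldsymbol g\|_\infty\le\delta_0t$ and $R(\boldsymbol g)\le4Nt^2$. Let $\boldsymbol g\ne\boldsymbol0$ be local, and write $U=U(\boldsymbol g)$. We apply (12) with $\boldsymbol\mu=\boldsymbol\mu_t+\theta\boldsymbol g$ and $\boldsymbol w=\boldsymbol g/(\rho\sqrt{U/\bar E})$. This is allowed by (A2) and (9), because $R(\boldsymbol\mu)\le9Nt^2$ and $R(\boldsymbol w)\le N$.

By (3),
$$
h_i(\mu_{t,i}+\theta g_i)=-\gamma_i\theta g_i+O(\zeta t\tau^{\beta+1}),\qquad c\tau^{\beta+1}\le\gamma_i\le C\tau^{\beta+1}.
$$
These remainders and the error in (12) contribute at most $Ct\nu\rho\sqrt{U/\bar E}$ to $G_\theta$. By (8), this quantity and $|R(\boldsymbol f_t,\boldsymbol g)|$ are both at most $C\sqrt{U\bar E}/A$. Thus
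$$
c\theta U-\frac CA(U+\bar E)\le-G_\theta(\boldsymbol g)\le C\theta U+\frac CA(U+\bar E).
$$
For large $A$, there is consequently a constant $c_2\in(0,1]$ such that every local $\boldsymbol g$ satisfies
$$
c_2U-C\bar E/A\le\Phi(\boldsymbol0)-\Phi(\boldsymbol g)\le CU+C\bar E/A,\tag{13}
$$
$$
c_2U-C\bar E/A\le-G_1(\boldsymbol g).\tag{14}
$$

Next, (12) with $\boldsymbol w=\boldsymbol d_t$ gives
$$
H(\boldsymbol g)=\sum_i(tP_i+d_{t,i}h_i)(\mu_{t,i}+g_i)+O(t\nu).
$$
By (3), the derivative of $tP_i+d_{t,i}h_i$ between $\mu_{t,i}$ and $\mu_{t,i}+g_i$ is at most $C\tau^{\beta+1}(\zeta+|g_i|/t)$ in absolute value. Hence, for local $\boldsymbol g$,
$$
|H(\boldsymbol g)-H(\boldsymbol0)|\le C\,(U/t+t\nu).\tag{15}
$$

We also need the global bound
$$
\Phi(\boldsymbol g)\le\Phi(\boldsymbol0)+\bar E\qquad\text{for all }\boldsymbol g\in V.\tag{16}
$$
For local $\boldsymbol g$, it follows from (13). For the remaining $\boldsymbol g$, we use
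$$
R(\boldsymbol f_t+\boldsymbol g)-R(\boldsymbol f_t)\ge\tfrac12R(\boldsymbol g)-2R(\boldsymbol f_t)\ge\tfrac12R(\boldsymbol g)-\bar E .
$$
If $R(\boldsymbol g)>4Nt^2$, this proves (16), since $0\le\psi_t\le t^2$.

Otherwise $\|\boldsymbol g\|_\infty>\delta_0t$. Let $\boldsymbol g'$ be the positive multiple of $\boldsymbol g$ with $\|\boldsymbol g'\|_\infty=\delta_0t$. By Lemma 1, the difference $\Psi_i(m_i)-\Psi_i(m_i+e)$ is at least $c\tau^{\beta+1}\min\{|e|,\delta_0t\}^2$ for all $e$. It is at most $C\tau^{\beta+1}e^2$ for $|e|\le\zeta t$. Therefore
$$
\Psi_i(\mu_{t,i})-\Psi_i(\mu_{t,i}+g_i)\ge c\tau^{\beta+1}(g_i')^2-C\tau^{\beta+1}\zeta^2t^2 .
$$
With (11), this gives
$$
\Phi(\boldsymbol0)-\Phi(\boldsymbol g)\ge c\,U(\boldsymbol g')-Ct^2\nu-\bar E .
$$
By (9) and (8), $U(\boldsymbol g')\ge\delta_0^2\bar E/\omega^2$ and $t^2\nu\le2\bar E/(A\omega)$. For large $A$ the first term dominates the second, and (16) follows.

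**Step 3: A continuous version of the algorithm.** A *state* consists of a level $t$ and weights $\boldsymbol q\in[0,1]^N$. Its fit $\hat{\boldsymbol f}$ is the maximizer in
$$
F=\max_{\boldsymbol z\in V}\Big\{\sum_iq_i\big(t^2-(y_i-z_i)^2\big)-R(\boldsymbol z)\Big\}.
$$
For $k=0,1,\dots$ we perform two moves.

- *Lowering.* With $\boldsymbol q$ equal to the indicator of the complement of $\mathcal S_k$, decrease $t$ from $t_{k-1}$ to $t_k$. If this move has positive length, then $\|\boldsymbol r_{(k)}\|_\infty=t_k\le t$ throughout it.
- *Fading.* With $t=t_k$, decrease the weight of the selected sample from $1$ to $0$. At the start of this move, that sample has absolute residual at least $t$.

We keep the part of the path with $t\ge t_*$. It contains every pair $(k,t)$ of the theorem. By Remark 1, the fit is unique and varies continuously along it.

At each state, put $\boldsymbol g=\hat{\boldsymbol f}-\boldsymbol f_t$, $\ U=U(\boldsymbol g)$ and $r_i=y_i-\hat f_i$ for all $i$. Define the energy
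$$
E=\Phi(\boldsymbol0)-F=\Phi(\boldsymbol0)-\Phi(\boldsymbol g)+\Delta,\qquad\Delta=\sum_i\big[\psi_t(r_i)-q_i(t^2-r_i^2)\big]\ge0 .\tag{17}
$$
During a fading move, $E$ never exceeds its value at the start of the move. To see this, insert the starting fit in the definition of $F$.

On the first lowering move, let $t\to\infty$. Eventually $|y_i-f_{t,i}|\le t$ for all $i$, and then $\Phi(\boldsymbol0)\le F$. Since $\boldsymbol m(t)=o(t)$, we also have $U\le(N\zeta^2+B+o(1))\,t^2$. On the other hand, $\bar E\ge\frac12A^2(N\zeta^2+B+1)\,t^2$. Thus $E\le0$ and $U<\bar E$ for all sufficiently large $t$.

**Step 4: The energy cannot grow.** Consider an initial part of the path on which $U\le\bar E$. There, $\|\boldsymbol g\|_\infty\le\rho$ by (9), and $\boldsymbol g$ is local. We show that on this part
$$
E\le c_2\bar E/4.\tag{18}
$$
By Step 3, only lowering moves of positive length need to be considered. On such a move, $\mathcal I(\boldsymbol g)$ is the disjoint union of the survivors and the set of swamped samples
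$$
\mathcal Z=\{i\in\mathcal S_k:\ |r_i|\le t\}.
$$
The normal equations read
$$
\sum_{i\notin\mathcal S_k}r_iw_i=R(\hat{\boldsymbol f},\boldsymbol w),\qquad\boldsymbol w\in V.\tag{19}
$$

*Swamped samples lie near the edge.* A sample $i\in\mathcal Z$ was selected at a level $t'\ge t$, where its absolute residual was at least $t'$. Since then, each coordinate of the fit has changed by at most $(1-3c_1)(t'-t)+\rho(t')+\rho(t)$. Because $\rho(t')\le t'\omega(t)$,
$$
|r_i|\ge t-2\rho+(3c_1-\omega)(t'-t)\ge t-2\rho .
$$
Hence $\Delta=\sum_{i\in\mathcal Z}(t^2-r_i^2)\le4t\rho|\mathcal Z|$.

*High energy requires many swamped samples.* Taking $\boldsymbol w=\boldsymbol g$ in (19) gives
$$
-G_1(\boldsymbol g)=-\sum_{i\in\mathcal Z}r_ig_i\le t\rho|\mathcal Z| .
$$
Combining this with (13), (14) and (17), we obtain $E\le Ct\rho|\mathcal Z|+C\bar E/A$. For large $A$, therefore,
$$
E\ge c_2\bar E/4\quad\Longrightarrow\quad t|\mathcal Z|\ge c\,\bar E/\rho.\tag{20}
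$$

*Swamped samples dissipate energy.* On the move, $F=(N-k)t^2-J(\mathcal S_k)$. The function $t\mapsto\Phi(\boldsymbol0)$ is locally Lipschitz, with derivative $2H(\boldsymbol0)-2R(\boldsymbol f_t,\boldsymbol d_t)$ almost everywhere. Taking $\boldsymbol w=\boldsymbol d_t$ in (19) gives
$$
H(\boldsymbol g)=(N-k)\,t+R(\hat{\boldsymbol f},\boldsymbol d_t)+\sum_{i\in\mathcal Z}(t+d_{t,i}r_i).
$$
Consequently,
$$
\frac12\frac{dE}{dt}=\sum_{i\in\mathcal Z}(t+d_{t,i}r_i)+H(\boldsymbol0)-H(\boldsymbol g)+R(\boldsymbol g,\boldsymbol d_t).
$$
Each term of the sum is at least $3c_1t$. By (15) and (8), the remaining terms are bounded in absolute value by
$$
C\,(\bar E/t+t\nu)+\sqrt{\bar EB}\le C\,(\delta+1/A)\,\bar E/\rho .
$$
Since $\omega$ is non-increasing, we also have $d\bar E/dt\le(\beta+3)\bar E/t\le C\delta\bar E/\rho$.

By (20), at almost every $t$ with $E\ge c_2\bar E/4$,
$$
\frac d{dt}\Big(E-\frac{c_2}4\bar E\Big)\ge\big(c-C\delta-C/A\big)\frac{\bar E}\rho>0 .
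$$
The level *decreases* along the path, so $E-c_2\bar E/4$ cannot become positive. This proves (18).

**Step 5: Conclusion.** Suppose that there is a first state with $U=\bar E$. At that state, (13), (17) and (18) give
$$
c_2U\le c_2\bar E/4+C\bar E/A\le c_2\bar E/2,
$$
a contradiction. So $U<\bar E$ and (18) hold along the whole path.

Part (a) follows from $\|\boldsymbol g\|_\infty\le\rho$ and $\|\boldsymbol\mu_t-\boldsymbol m(t)\|_\infty\le\zeta t\le\rho$.

For (b), use $t^2-r^2\le\psi_t(r)$ and $\psi_t\ge0$, followed by (16) and (18). For every $\mathcal S$,
$$
(N-|\mathcal S|)\,t^2-J(\mathcal S)\le\sup_V\Phi\le F+E+\bar E\le(N-k)\,t^2-J(\mathcal S_k)+2\bar E .
$$
It remains to note that $2\bar E=t^2\Lambda(t)$.

For (c), every state satisfies
$$
\|\hat{\boldsymbol f}-\boldsymbol f\|_\infty\le\|\boldsymbol\mu_t\|_\infty+\rho\le(1-2c_1)\,t.\tag{21}
$$
Each sample of $\mathcal S_k$ was selected at a level $t'\ge t$, so it has $|v_i|\ge2c_1t'>c_1t$. Now let $l\le k$ be the first iteration with $t_l\le t$. Then $\|\boldsymbol r_{(l)}\|_\infty\le t$, and (21) at the state $(l,t)$ gives $|v_i|\le2t$ for all survivors. The bounds on $N-k$ follow from (10) and $\nu\le N\tau/A$. ∎

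**Proof of Corollary 1.** Apply Theorem 1(b) at iteration $k-1$, with $t=t_{k-1}$ and with an optimal set $\mathcal S$. Then use $J(\mathcal S_{k-1})>\varepsilon\ge J(\mathcal S)$. ∎

**Proof of Corollary 2.** Let $k_*$ be the first iteration with $t_{k_*}\le t_*$. The first claim is Theorem 1(c) at $(k_*,t_*)$.

If $t_*$ is small, then $p_i\ge c_0/2$ on $[0,3t_*]$. By (10), some sample has $\frac52t_*\le v_i\le3t_*$. This sample belongs to $\mathcal S_{k_*}$, so $k_*\ge1$. Put $l=k_*-1$. Theorem 1(c) at $(k_*,t_l)$ now gives $c_1t_l<3t_*$.

By (21), all intervals of Step 3 of Algorithm 1 up to iteration $l$ contain the corresponding $f_i$. Hence $\hat k\ge l$. The intervals of iterations $\hat k$ and $l$ intersect, so
$$
\|\hat{\boldsymbol f}_{(\hat k)}-\boldsymbol f\|_\infty\le t_{\hat k}+2t_l\le9t_*/c_1 .\qquad∎
$$

## Appendix C. Proof of Theorem 2

By reflection, it suffices to consider the upper tail. Define
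$$
T(z)=\sum_{i:\ 0<y_i\le z}(1-2y_i/z),\qquad z>0 .
$$

**A deterministic observation.** If $\hat y>b>0$, then $T(z)<0$ for some $z\ge b$.

The selected sample is always the smallest or the largest survivor. Equal values are discarded consecutively, because removing one moves the mean away from the others. Let $a$ be the smallest positive observation. If $\hat y=a$, then $T(a)<0$.

Otherwise, $a$ is the smallest survivor when it is first selected. At that moment, the survivors are exactly the observations in $[a,z]$, where $z\ge\hat y$ is the largest survivor. Their mean is at least $(a+z)/2>z/2$. Hence $T(z)<0$.

**Upper bounds.** Put
$$
n(v)=\#\{i:0<\eta_i\le v\},\qquad\Pi(v)=\int_0^vp,\qquad X(z)=\sup_{0<v\le z}|n(v)-N\Pi(v)| .
$$
Without outliers, $T(z)=\frac2z\int_0^zn(v)\,dv-n(z)$. In general, therefore, $|T(z)-N\Gamma(z)|\le3X(z)+2s$, where
$$
\Gamma(z)=\int_0^z(1-2v/z)\,p(v)\,dv=\int_{(0,z]}v\,(1-v/z)\,(-dp(v)).
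$$
The last expression shows that $\Gamma$ is non-negative and non-decreasing. So, if $s\le N\Gamma(b)/4$,
$$
\hat y>b\quad\Longrightarrow\quad X(z)>N\Gamma(z)/6\ \text{ for some }z\ge b.\tag{22}
$$

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [21]. It states that an empirical distribution function based on $n$ i.i.d. samples has uniform error above $x$ with probability at most $2e^{-2nx^2}$. With (22), it gives $\Pr(\hat y>b)\le2\exp(-N\Gamma(b)^2/72)$. Under the assumption of (a), $\Gamma(b)>0$ for every $b>0$, which proves (a).

For (b), take a small constant $\theta$. For $z\le1$,
$$
\Gamma(z)\ge\frac{\theta z}2\big(p(\theta z)-p(z/2)\big)\ge cz^{\beta+1},\qquad\Pi(2z)\le Cz .
$$
Apply Chernoff's bound to $n(z)$, and then DKW conditionally on $n(z)$. This gives
$$
\Pr(X(z)>x)\le C\exp\big(-cx^2/(N\Pi(z))\big),\qquad0<x\le N\Pi(z).
$$
Let $b_j=2^jb\le1$. The event in (22) occurs for some $z\in[b_j,2b_j]$ only if $X(2b_j)>N\Gamma(b_j)/6$. This has probability at most $C\exp(-cNb_j^{2\beta+1})$. The range $z\ge1$ contributes at most $2e^{-cN}$. Summing over $j$ proves (b) when $Nb^{2\beta+1}\ge1$, and otherwise (b) is trivial.

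**Lower bound.** Let $\phi$ be the identity outside $[-6b,6b]$. Let it map $[-6b,2b]$ and $[2b,6b]$ linearly and increasingly onto $[-6b,0]$ and $[0,6b]$. Since $p$ is symmetric, $\tilde p=p\circ\phi$ is a density.

The density $\tilde p$ is unimodal about $2b$. About that point it satisfies the assumption of (b), with constants independent of $b$. Moreover, $|\tilde p-p|\le Cb^\beta$, and the two densities agree outside $[-6b,6b]$. For $b\le c$, it follows that
$$
\chi^2(\tilde p,p)\le Cb^{2\beta+1},\qquad\|\tilde p-p\|_1\le Cb^{\beta+1}.\tag{23}
$$
If $Nb^{2\beta+1}$ exceeds a large constant, part (b) shows that $\hat y>b$ with probability at least $1/2$ under $\tilde p$. By the Cauchy–Schwarz inequality,
$$
\tfrac14\le\Pr(\hat y>b)\,\big(1+\chi^2(\tilde p,p)\big)^N ,
$$
which proves (c). ∎

**Justification of Remark 3.** If $p$ is regular and symmetric, then $\tilde p(2b+\cdot)$ is regular, with constants independent of $b$. Compare the model $f=0$ with noise $p$ and the model $f=2b$ with noise $\tilde p(2b+\cdot)$.

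For $b=cN^{-1/(2\beta+1)}$, the first bound in (23) makes the total variation distance between the two samples at most $1/4$. For $b=c(s/N)^{1/(\beta+1)}$, the second bound gives a coupling in which the samples differ in at most $s$ entries with probability at least $3/4$. The outliers can then turn one sample into the other. In both cases, every estimator errs by at least $b$ with probability at least $3/8$ in one of the two models.

## Appendix D. Proof of Proposition 1

Let $\ell=\lceil\log N\rceil$, and let $W$ consist of the grid values of polynomials of total degree less than $\ell$. Let $Q$ be such a polynomial, with maximum modulus $\|Q\|$ on the cube. By Markov's inequality for polynomials, each first partial derivative of $Q$ is at most $2\ell^2\|Q\|$ in modulus there.

Hence $|Q|\ge\|Q\|/2$ on some subcube of side $1/(4M\ell^2)$. For large $N$, this subcube contains at least $N/(8M\ell^2)^M$ grid points. This proves the first part of (A2).

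For $\boldsymbol g\in V$, choose a representation that attains the minimum in (5), and let $g_0=\sum_j\alpha_j\kappa(\cdot,\boldsymbol x_j)$. For both penalties,
$$
\|g_0\|_{\mathcal H}^2=\boldsymbol\alpha^T\boldsymbol K\boldsymbol\alpha\le NR(\boldsymbol g)/\lambda\le N^3R(\boldsymbol g).
$$
By the reproducing property, the $\ell$-th derivative of $g_0$ in any unit direction is at most $\|g_0\|_{\mathcal H}\,\sigma^{-\ell}\sqrt{(2\ell)!/\ell!}$ in modulus. On the cube, the Taylor polynomial of degree $\ell-1$ therefore has error at most
$$
\|g_0\|_{\mathcal H}\,\frac{(2\sqrt M/\sigma)^\ell}{\sqrt{\ell!}} .
$$
The last factor decays faster than every power of $N$. Since $\alpha_0\mathbf 1\in W$, the second part of (A2) follows. ∎
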